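# A short proof of coverage for the location and height of selected peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peak inference treats local maxima of a noisy field as estimates of the maxima of the underlying signal. Green and Taylor (2025) showed that truncated Gaussian intervals for height and Wald ellipsoids for location, computed at peaks that pass a significance test, control the per-comparison miscoverage rate up to explicit higher-order terms. We give a short, self-contained proof of this theorem. The main step replaces their expansion of the joint density of the Hessian and the studentized peak by a one-dimensional computation along rays from the true peak. We recover their remainder for location, improve their remainder for height, and drop their non-degeneracy condition on the Hessian.

## 1 Introduction

Analysts of brain images and sky maps often summarize a noisy field by listing its high local maxima. Attaching error bars to this list is delicate. Each entry was chosen for being high, so both its height and its observed curvature are biased upwards.

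Green and Taylor (2025), henceforth GT, proposed confidence regions for this setting. Their main guarantee (Theorem 5 of GT) bounds the expected number of regions that miss their target, relative to the expected number of peaks tested. This article gives a simpler proof.

### 1.1 Summary of contributions

Three changes shorten the argument.

- *Location.* GT expand the conditional density of the Hessian, derive the density of the location given the Hessian, invert the studentizing map, and integrate the Hessian out. We omit all four steps. We only compute how far studentization moves the boundary of the acceptance region along each ray. The mean displacements along opposite rays cancel.
- *Intensity.* We expand the logarithm of the peak intensity in the location alone, on a ball of fixed radius. The only facts needed about the first-order term are its size and that it is odd.
- *Height.* At null peaks and near true peaks alike, the height density is approximately Gaussian times a log-concave factor. One tangent-line bound gives both truncated Gaussian approximations.

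The resulting remainder for height has no logarithm and does not grow with selection pressure. We also correct one constant in GT's statement, which is false for some anisotropic noise as printed (Remark 2).

### 1.2 Previous work

Significance tests for peaks rest on the Kac–Rice formula (Adler and Taylor, 2007; Schwartzman et al., 2011; Cheng and Schwartzman, 2017). Siegmund and Worsley (1995) and Zhao et al. (2023) study their power. Davenport et al. (2022) give regions for location without selection, and truncated Gaussian pivots are standard after selection (Lee et al., 2016). Dorigo (2026) expresses the height bias in a matched-filter model through a logarithmic derivative, a viewpoint close to Lemma 3(iii) below. We know of no proof of the miscoverage theorem other than GT's.

From GT we keep the Kac–Rice starting point, the partition of the domain into three regions, the reading of the determinant as a mean shift, and the use of concavity to get uniqueness. None of their results is used as an input. Kac–Rice densities for estimators appear in Skovgaard (1990). Cancellation of odd terms over symmetric regions is classical (e.g. Barndorff-Nielsen and Hall, 1988), and GT use it too. Our contribution is to obtain this cancellation without computing the density of the studentized peak.

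### 1.3 Outline

Section 2 describes the procedure. Section 3 expands the intensity, Section 4 counts discoveries, and Section 5 states the coverage theorems. Proofs follow the references.

## 2 Peak detection and post-selection inference

### 2.1 Signal-plus-noise model

We observe $Y=\mu+\epsilon$ on a compact set $\mathcal T\subset\mathbb R^d$. The domain and the signal $\mu\in C^2(\mathbb R^d)$ depend on an index $n$, usually suppressed. The noise is centered Gaussian with a fixed covariance $K$, where $K(t,t)=1$. Put $\Lambda_t=\operatorname{Cov}(\nabla\epsilon_t)$ and assume $\sigma_1^2:=\inf_t\lambda_{\min}(\Lambda_t)>0$.

A *peak* is an interior point of $\mathcal T$ with zero gradient and negative definite Hessian. Let $T^*$ and $\widehat T$ be the peaks of $\mu$ and $Y$, and let $t^*(t)$ be the point of $T^*$ nearest to $t$. Write $\widehat T_u=\{t\in\widehat T:Y_t>u\}$ and $N_u(B)=\#(\widehat T_u\cap B)$. The *null region* $\mathcal T_0$ consists of the points near which $\mu$ vanishes identically.

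### 2.2 The test and the confidence regions

Let $\phi$ and $\Psi$ be the standard normal density and survival function. A $N(\theta,1)$ variable conditioned to exceed $a$ has density and survival function
$$q_{a,\theta}(x)=\frac{\phi(x-\theta)}{\Psi(a-\theta)},\qquad S_{a,\theta}(x)=\frac{\Psi(x-\theta)}{\Psi(a-\theta)},\qquad x>a .$$
Fix $\alpha\in(0,1)$ and a pre-threshold $v=v_n\to\infty$. Define $u>v$ by $S_{v,d/v}(u)=\alpha$. The points of $\widehat T_v$ are tested, and those of $\widehat T_u$ are *discoveries*.

At a discovery $t$, put $\widehat H=-\nabla^2Y_t$ and $\hat\theta=\frac12\operatorname{tr}(\widehat H^{-1}\Lambda_t)$. With $s_0^2$ the $1-\alpha$ quantile of $\chi^2_d$, the procedure reports
$$\mathcal I_t=\{b:\tfrac\alpha2\le S_{u,b+\hat\theta}(Y_t)\le1-\tfrac\alpha2\},\qquad 
\mathcal C_t=\{z:|\Lambda_t^{-1/2}\widehat H(t-z)|\le s_0\}.$$

### 2.3 Overall coverage guarantees

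The per-comparison miscoverage rates are
$$\mathrm{PCMR}_{\rm ht}=\frac{\mathbb E\,\#\{t\in\widehat T_u:\mu_{t^*(t)}\notin \mathcal I_t\}}{\mathbb EN_v(\mathcal T)},\qquad 
\mathrm{PCMR}_{\rm loc}=\frac{\mathbb E\,\#\{t\in\widehat T_u:t^*(t)\notin\mathcal C_t\}}{\mathbb EN_v(\mathcal T)}.$$

**Result 1** (Theorem 3, informal). *As the curvature at the true peaks grows, $\limsup\mathrm{PCMR}_{\rm ht}\le\alpha$. The same holds for location if $\max_{t^*}(u-\mu_{t^*})_+$ is of smaller order than the curvature.*

## 3 Local expansion of the peak intensity

### 3.1 Preliminaries

**Regularity conditions.** Let $\lambda_{t^*}=\lambda_{\min}(-\nabla^2\mu_{t^*})$, $\lambda=\inf_{t^*}\lambda_{t^*}$ and $\delta=1/\lambda$. We use GT's nine assumptions, with constants $c_0,C_0$ independent of $n$ and $t^*$.

- **(A1)** $\mu$ is $C^4$ on $B(t^*,c_0)$.
- **(A2)** $K$ is $C^5$, with bounded derivatives up to total order five. As in GT's proofs, this includes mixed derivatives.
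- **(A3)** $\|\nabla^2\mu_{t^*}\|\le C_0\lambda_{t^*}$, and $\|\nabla^3\mu\|,\|\nabla^4\mu\|\le C_0\lambda_{t^*}$ on $B(t^*,c_0)$.
- **(A4)** $\operatorname{dist}(T^*,\partial\mathcal T)>c_0$.
- **(A5)** $\delta\to0$.
- **(A6)** $\|-\nabla^2\mu_{t^*}+(u-\mu_{t^*})_+\Lambda_{t^*}\|\le C_0\lambda$.
- **(A7)** Let $g_n(r)$ be the infimum of $|\nabla\mu_t|$ over $t\in\mathcal T$ with $\operatorname{dist}(t,T^*)>r$ and $\operatorname{dist}(t,\mathcal T_0)>0$. For each fixed $r>0$, $\log\lambda+\log_+|\mathcal T|=o(g_n(r)^2)$.
- **(A8)** $-\nabla^2\mu\preceq C_0\lambda I$ on $\mathcal T$.
- **(A9)** The maximum of $\mu$ over $\mathcal T$ is attained in $T^*$.

The global null $\mu\equiv0$ needs only Proposition 1, so we take $T^*\neq\emptyset$.

**Notation.** The constants $c,C$, and those in $O(\cdot)$, depend only on $K,d,\alpha,c_0,C_0$. All statements are for large $n$ and are uniform in $t^*$. Given $t^*$, write
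$$t=t^*+h,\quad y=\mu_{t^*}+x,\quad a=u-\mu_{t^*},\quad m=a_+,\quad A=-\nabla^2\mu_{t^*},\quad\Lambda=\Lambda_{t^*},$$
$$H_x=A+x\Lambda,\quad G_x=A\Lambda^{-1}A+xA,\quad M=\Lambda^{1/2}A^{-1}\Lambda^{1/2},\quad\theta=\tfrac12\operatorname{tr}(H_m^{-1}\Lambda).$$
With $\bar\sigma^2=\sup_t\lambda_{\max}(\Lambda_t)$, set
$$\Delta=\sqrt{6\log\lambda},\qquad\varepsilon_n=\bar\sigma\delta\Delta,\qquad J=\{x>a:|x-m|\le\Delta\}.$$
Let $N(\mathcal S_{t^*})$ count the peaks of $Y$ with $|h|\le\varepsilon_n$ and $x\in J$.

By (A6), $\lambda I\preceq A\preceq C\lambda I$ and $m\le C\lambda$. Hence $\theta\asymp\delta$, and for $x\in J$ the eigenvalues of $H_x$, $G_x$ and $I+xM$ are of order $\lambda$, $\lambda^2$ and $1$.

Throughout, $r>0$ is a sufficiently small constant. By (A3), $-\nabla^2\mu\succeq\lambda I/2$ on $B(t^*,2r)$. So the closed balls $B(t^*,r)$ are disjoint and avoid $\mathcal T_0$, and on each of them
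$$t^*(t)=t^*,\qquad 0\le D:=\mu_{t^*}-\mu_t\le C\lambda|h|^2,\qquad|\nabla\mu_t|\ge\lambda|h|/2.\tag{1}$$

### 3.2 Kac–Rice formula

Write $\det_+H=\det H\cdot\mathbf 1\{H\succ0\}$. Let $Y$ be a Gaussian field with $C^2$ paths whose gradient has a nonsingular covariance at each point, with density $f_{\nabla Y_t}$. Then for every Borel function $F\ge0$ of the point and the path,
$$\mathbb E\sum_{t\in\widehat T}F(t,Y)=\int_{\operatorname{int}\mathcal T}\mathbb E\big[\det\nolimits_+(-\nabla^2Y_t)\,F(t,Y)\mid\nabla Y_t=0\big]\,f_{\nabla Y_t}(0)\,dt.\tag{2}$$
See Armentano et al. (2025, Theorem 2.2 and Section 7). Both sides are finite measures in $(t,Y)$, so the case of continuous $F$ implies the general one.

By (A2), $\mathbb E\|\nabla^2\epsilon_s-\nabla^2\epsilon_t\|^2\le C|s-t|$. Since the field is Gaussian, Kolmogorov's continuity theorem gives $C^2$ paths and
$$\sup_t\mathbb E\|\epsilon\|^4_{C^2(B(t,1))}\le C.\tag{3}$$

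Differentiating $K(t,t)=1$ gives $\operatorname{Cov}(\epsilon_t,\nabla\epsilon_t)=0$ and $\operatorname{Cov}(\epsilon_t,\nabla^2\epsilon_t)=-\Lambda_t$. Therefore, given $Y_t=y$ and $\nabla Y_t=0$, the negative Hessian is distributed as
$$\widehat H=H_{t|y}+R_t,\qquad H_{t|y}=-\nabla^2\mu_t+\Gamma_t(\nabla\mu_t)+(y-\mu_t)\Lambda_t .$$
Here $\Gamma_t=\operatorname{Cov}(\nabla^2\epsilon_t,\nabla\epsilon_t)\Lambda_t^{-1}$. The matrix $R_t$ is centered Gaussian, and its covariance $\Theta_t$ is bounded, Lipschitz in $t$ and free of $y$. The intensity of peaks at location $t$ and height $y$ is thus
$$\rho(t,y)=\mathbb E[\det\nolimits_+\widehat H]\,f(t,y),\qquad 
f(t,y)=\phi(y-\mu_t)\,\frac{\exp(-\frac12\nabla\mu_t'\Lambda_t^{-1}\nabla\mu_t)}{\sqrt{(2\pi)^d\det\Lambda_t}}.$$

When $F$ depends only on $(t,Y_t,\nabla^2Y_t)$, formula (2) uses only the law of $R_t$ at each single $t$. We may then take $R_t=\Theta_t^{1/2}\xi$ for one standard Gaussian vector $\xi$. Put $\Xi=1+|\xi|$. Positive semidefinite matrices satisfy $\|\Theta_s^{1/2}-\Theta_t^{1/2}\|\le\|\Theta_s-\Theta_t\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1), so
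$$\|R_t\|\le C\Xi,\qquad\|R_s-R_t\|\le C\Xi|s-t|^{1/2}.\tag{4}$$

### 3.3 Local expansion

Let $\gamma_x$ denote the law $N(0,G_x^{-1})$ and also its density. Put
$$p(x)=\phi(x)\det(I+xM)^{1/2},\qquad\psi(h)=\lambda^de^{-c\lambda^2|h|^2},$$
where $c$ is small. Note that $\int\psi\le C$.

**Theorem 1.** *Assume (A1)–(A6). For $|h|\le r$ and $x\in J$,*
$$\rho(t,y)=p(x)\gamma_x(h)\exp\{P_x(h)+O(\delta^2+\lambda^2|h|^4)\},\tag{5}$$
*where $P_x$ is an odd polynomial with $|P_x(h)|\le C(|h|+\lambda^2|h|^3)$. Moreover*
$$\det\nolimits_+(\widehat H)\,f(t,y)\le C\,\Xi^{d+2}p(x)\psi(h),\tag{6}$$
*and for every Borel set $E=-E\subseteq B(0,r)$,*
$$\int_E\rho(t^*+h,y)\,dh=p(x)\{\gamma_x(E)+O(\delta^2)\}.\tag{7}$$

**Remark 1.** Formula (5) is an exponentiated form of Theorem 1 of GT. To reach their form, expand $\det H_x$, $G_x$ and $P_x$ about $x=m$, move the term $x\nabla^3\mu_{t^*}(h,h,h)/6$ into the remainder, and use $e^z=1+z+O(z^2)$. The last step costs an additional $O(\lambda^4|h|^6)$, which (5) avoids.

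## 4 Peak detection and estimation

We split $\operatorname{int}\mathcal T$ into its null part, the balls $B(t^*,r)$, and the remainder $\mathcal G$.

### 4.1 Null discoveries

**Proposition 1.** *Under (A2), $\mathbb EN_u(\mathcal T_0)=\{\alpha+O(v^{-2})\}\,\mathbb EN_v(\mathcal T_0)$.*

### 4.2 Discoveries near a true peak

**Proposition 2.** *Assume (A1)–(A6), with any threshold $u$. Let*
$$\bar N=\det(I+mM)^{1/2}\,e^{\theta^2/2-\theta m}\,\Psi(a-\theta).$$
*Then $\bar N\ge c\Psi(a)$, and both $\mathbb EN_u(B(t^*,r))$ and $\mathbb P(N(\mathcal S_{t^*})=1)$ equal $\bar N\{1+O(\delta^2)\}$.*

This lets us pass between counts and probabilities. On the event $N(\mathcal S_{t^*})=1$, call the unique peak $\hat t$, and let $\mathbb Q$ be the probability conditional on that event. For a Borel property $\mathcal P$ of $(t,Y_t,\nabla^2Y_t)$, let $\nu(\mathcal P)$ be the expected number of peaks with $|h|\le r$ and $x\in J$ that satisfy $\mathcal P$. These peaks are among the discoveries in $B(t^*,r)$, and they include $\hat t$ whenever it exists and satisfies $\mathcal P$. Proposition 2 therefore gives, uniformly in $\mathcal P$,
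$$\mathbb E\,\#\{t\in\widehat T_u\cap B(t^*,r):\mathcal P\}=\nu(\mathcal P)+O(\delta^2\bar N)=\bar N\{\mathbb Q(\hat t\text{ satisfies }\mathcal P)+O(\delta^2)\}.\tag{8}$$

### 4.3 High-gradient discoveries

**Proposition 3.** *Under (A1)–(A9), $\mathbb EN_u(\mathcal G)\le C\delta^2\sum_{t^*}\mathbb P(N(\mathcal S_{t^*})=1)$.*

## 5 Post-selection inference

### 5.1 Conditional coverage

Let $\kappa=\kappa_{t^*}=\mathbb E_{\mathbb Q}Y_{\hat t}-\mu_{t^*}$ be the bias of the selected height. For $Z\sim N(0,I_d)$, put $\beta=\frac12\mathbb E[(1-|Z|^2/d)\mathbf 1\{|Z|\le s_0\}]$.

**Theorem 2.** *Assume (A1)–(A6), with any threshold $u$. Then $c(\delta+m)\le\kappa\le m+C$, and*
$$\mathbb Q(\mu_{t^*}\notin\mathcal I_{\hat t})=\alpha+O(\delta^2),\qquad
\mathbb Q(t^*\notin\mathcal C_{\hat t})=\alpha+\beta\kappa\operatorname{tr}M+O(\delta^2(1+m^2)).$$
*In particular, the second probability is $\alpha+O(\delta\kappa)$.*

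### 5.2 Marginal coverage

GT's benchmark credits the procedure for true peaks that are tested but not discovered:
$$\overline{\mathrm{PCMR}}=\alpha\,\frac{\sum_{t^*}\mathbb P(N(\mathcal S_{t^*})=1)+\mathbb EN_v(\mathcal T_0)}{\sum_{t^*}\mathbb P(N_v(B(t^*,\varepsilon_n))=1)+\mathbb EN_v(\mathcal T_0)}.$$

**Theorem 3.** *Under (A1)–(A9),*
$$\mathrm{PCMR}_{\rm ht}\le\min\{\alpha,\overline{\mathrm{PCMR}}\}+C(v^{-2}+\delta^2),$$
$$\mathrm{PCMR}_{\rm loc}\le\min\{\alpha,\overline{\mathrm{PCMR}}\}+C\big(v^{-2}+\delta\max_{t^*}\kappa_{t^*}\big).$$

This contains Theorem 5 of GT, with the radius corrected as in Remark 2. For height, their remainder has $(\max_{t^*}m+\Delta+1)\varepsilon_n\delta$ in place of our $\delta^2$. For location, it has the further terms $\delta^2+\delta^2\max_{t^*}m^2$, and they require $\delta\max_{t^*}m\to0$.

**Remark 2.** GT define $\varepsilon_n$ with $\sigma_1$ in place of $\bar\sigma$, but their tail estimates use this constant as an upper bound on $\Lambda_t^{1/2}$. The two agree for stationary isotropic noise. In general the correction is needed: Section 9.4 gives an example in which the bound by $\overline{\mathrm{PCMR}}$ fails with the smaller radius. Neither the procedure nor its miscoverage rates depend on the radius.

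## 6 Summary and discussion

The coverage theorem follows from one Taylor expansion of the Kac–Rice intensity and two one-dimensional arguments, one in the height and one along rays. No density for the Hessian is required.

We have not tried to weaken (A7), which is restrictive. Since $\nabla\mu$ is continuous, it prevents a connected component of $\operatorname{int}\mathcal T$ from containing both null points and a true peak. It enters only through Proposition 3, so any other bound on $\mathbb EN_u(\mathcal G)$ can be substituted.

## 7 Proofs for Section 3

The proofs use two elementary facts, Lemmas 2 and 3, which are proved in Section 10.

**Proof of Theorem 1.** The map $t\mapsto H_{t|y}$ equals $H_x$ at $t^*$, and its first two derivatives are $O(\lambda)$. For small $r$ we therefore have $H_{t|y}\succeq\lambda I/2$, and Lemma 2 gives
$$\rho(t,y)=\det(H_{t|y})\,f(t,y)\{1+O(\delta^2)\}.$$
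Take logarithms and expand in $h$. The function $\log\det H_{t|y}-\frac12\log\det\Lambda_t$ has bounded first and second derivatives. It thus equals its value at $t^*$, plus a linear term of size $O(|h|)$, plus $O(|h|^2)$.

Next, $|x|\le C\lambda$ and $\nabla\mu_t=-Ah+\frac12\nabla^3\mu_{t^*}(h,h)+O(\lambda|h|^3)$. Hence
$$(y-\mu_t)^2=(x+D)^2=x^2+x\,h'Ah-\tfrac x3\nabla^3\mu_{t^*}(h,h,h)+O(\lambda^2|h|^4),$$
$$\nabla\mu_t'\Lambda_t^{-1}\nabla\mu_t=h'A\Lambda^{-1}Ah+T(h)+O(\lambda^2|h|^4),$$
where $T$ is a cubic form with coefficients $O(\lambda^2)$. Collect the linear and cubic terms into $P_x$. Since $|h|^2\le\delta^2+\lambda^2|h|^4$ and
$$\frac{\det H_x}{\sqrt{(2\pi)^d\det\Lambda}}\,\phi(x)\,e^{-h'G_xh/2}=p(x)\gamma_x(h),$$
we obtain (5).

The exponent $\mathcal E$ in (5) satisfies $|\mathcal E|\le C+Cr\lambda^2|h|^2$. For small $r$, it follows that
$$\gamma_x(h)e^{|\mathcal E|}(1+\lambda|h|)^8\le C\psi(h).$$
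With Lemma 2 this gives (6). Also,
$$|e^{\mathcal E}-1-P_x|\le|\mathcal E-P_x|+\mathcal E^2e^{|\mathcal E|}\le C\delta^2(1+\lambda|h|)^8e^{|\mathcal E|}.$$
So $\rho=p\gamma_x(1+P_x)+O(\delta^2p\psi)$. The odd function $\gamma_xP_x$ integrates to zero over $E$, which proves (7). ∎

## 8 Proofs for Section 4

We begin with a crude bound. Use $\det_+H\le\lambda_{\max}(H)_+^d$, and absorb powers of $|\nabla\mu_t|$ into the Gaussian factor of $f$. This gives
$$\rho(t,y)\le C\{\lambda+(y-\mu_t)_+\}^d\,\phi(y-\mu_t)\,e^{-c|\nabla\mu_t|^2}\tag{9}$$
on the balls $B(t^*,r)$, and on all of $\mathcal T$ under (A8). If $\mu_t\le\mu_{t^*}$ and $b\le C\lambda$, then Lemma 3(i) yields
$$\int_{\mu_{t^*}+b}^\infty\rho(t,y)\,dy\le Ce^{-c|\nabla\mu_t|^2}\int_b^\infty(\lambda+z_+)^d\phi(z)\,dz\le C\lambda^d\,\Psi(b)\,e^{-c|\nabla\mu_t|^2}.\tag{10}$$

### 8.1 Proof of Proposition 1

For $t\in\mathcal T_0$ we have $H_{t|y}=y\Lambda_t$. By Lemma 2, for $y>v$ the intensity is proportional to $y^d\phi(y)\{1+O(v^{-2})\}$. Lemma 3(iii), with $w(y)=y^d$ and $a=b=v$, turns this into
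$$\rho(t,y)=c_t\,q_{v,d/v}(y)\,\big\{1+O\big(v^{-2}(1+(y-v)^2)\big)\big\},$$
with $c_t$ free of $y$. By Lemma 3(i), the integrals over $y>u$ and $y>v$ are $c_t\{\alpha+O(v^{-2})\}$ and $c_t\{1+O(v^{-2})\}$. Now integrate over $t$. ∎

### 8.2 Proof of Proposition 2

Since $\theta>0$ and $\theta m\le d/2$, we have $\bar N\ge e^{-d/2}\Psi(a)$.

**Main term.** Let $w(x)=\det(I+xM)^{1/2}$. The eigenvalues of $M$ lie in $(0,C\delta]$, so $-C\delta^2\le(\log w)''\le0$ on $[-\Delta,\infty)$. Also $(\log w)'(m)=\theta$. Let $X$ have density $q=q_{a,\theta}$. Since $|\max(a,\theta)-m|\le\theta$, Lemma 3 gives
$$p(x)=\bar Nq(x)\{1+O(\delta^2(x-m)^2)\}\ \text{ on }J,\qquad\mathbb E(X-m)^2\le C,\qquad\mathbb P(X\notin J)\le C\delta^3.\tag{11}$$
For $x\in J$ we have $G_x\succeq(\bar\sigma^{-2}-\delta\Delta)A^2\succeq\frac56\bar\sigma^{-2}\lambda^2I$. Therefore
$$\gamma_x\{|h|>\varepsilon_n\}\le\mathbb P(\chi^2_d>5\log\lambda)\le C\delta^2.\tag{12}$$
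By (7), (11) and (12), the expected number of peaks with $x\in J$ is $\bar N\{1+O(\delta^2)\}$, whether we count over $|h|\le\varepsilon_n$ or over $|h|\le r$.

**Heights outside $J$.** By (1) and (10), peaks in $B(t^*,r)$ with $x>m+\Delta$ have expected number at most $C\Psi(m+\Delta)\le C\delta^3\Psi(a)$.

Discoveries with $x<m-\Delta$ can occur only if $a<0$. In that case $m=0$ and $\bar N\ge c$. By (1), (9) and Chernoff's bound, their expected number is at most
$$C\int_{|h|\le r}\psi(h)\Psi(\Delta-D)\,dh\le Ce^{-\Delta^2/2}\int_{|h|\le r}\psi(h)e^{\Delta D}\,dh\le C\delta^3,$$
because $\Delta D\le C\Delta\lambda|h|^2$ and $\Delta=o(\lambda)$. This proves the claim about $\mathbb EN_u(B(t^*,r))$.

**Uniqueness.** If $N(\mathcal S_{t^*})\ge2$, then $\nabla^2Y$ fails to be negative definite somewhere on $B(t^*,\varepsilon_n)$. Take $|h|\le\varepsilon_n$ and $x\in J$. Given $Y_t=y$ and $\nabla Y_t=0$, the field is distributed as
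$$s\mapsto\mu_s+\epsilon_s+K(s,t)(y-\mu_t-\epsilon_t)-\nabla_tK(s,t)'\Lambda_t^{-1}(\nabla\mu_t+\nabla\epsilon_t).$$
Its negative Hessian on $B(t^*,\varepsilon_n)$ is $H_x+O(\lambda\varepsilon_n+\|\epsilon\|_{C^2(B(t^*,1))})$. By (3) and Markov's inequality, the failure has conditional probability $O(\delta^4)$. Now (2), Cauchy–Schwarz and (6) give
$$\mathbb E\big[N(\mathcal S_{t^*})\,\mathbf 1\{N(\mathcal S_{t^*})\ge2\}\big]\le C\delta^2\int_Jp\le C\delta^2\bar N .$$
The left side equals $\mathbb EN(\mathcal S_{t^*})-\mathbb P(N(\mathcal S_{t^*})=1)$. ∎

### 8.3 Proof of Proposition 3

Each $t\in\mathcal G$ is a limit of points where $\mu\ne0$, so $|\nabla\mu_t|\ge g_n(r)$ by continuity. Let $t^*$ be the highest true peak. By (A9) we may apply (10) with $b=a$, and then (A7) gives
$$\mathbb EN_u(\mathcal G)\le C|\mathcal T|\lambda^de^{-cg_n(r)^2}\Psi(a)\le C\delta^2\Psi(a).$$
By Proposition 2, $\Psi(a)\le C\,\mathbb P(N(\mathcal S_{t^*})=1)$. ∎

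## 9 Proofs for Section 5

Write $\hat x=Y_{\hat t}-\mu_{t^*}$, and let $X$ have density $q=q_{a,\theta}$ as before. By (7), (8), (11) and (12),
$$\sup_B|\mathbb Q(\hat x\in B)-\mathbb P(X\in B)|\le C\delta^2.\tag{13}$$
Since $|\hat x-m|\le\Delta$, it follows from (11), (13) and Cauchy–Schwarz that
$$\mathbb E_{\mathbb Q}(\hat x-m)^2\le C,\qquad\kappa=\mathbb EX+O(\delta^2\Delta+\delta^{3/2}).\tag{14}$$
As $\mathbb EX\ge\max(m,\theta)$ and $\theta\asymp\delta$, this proves the bounds on $\kappa$ in Theorem 2.

### 9.1 Proof of Theorem 2: height

The interval covers $\mu_{t^*}$ exactly when $S_{a,\hat\theta}(\hat x)\in[\alpha/2,1-\alpha/2]$. The variable $S_{a,\theta}(X)$ is uniform, so (13) proves the claim with $\theta$ in place of $\hat\theta$. It remains to show that this replacement rarely changes the verdict.

Fix $|h|\le r$ and $\xi$, and put $\zeta=\Xi+\lambda|h|$. We claim that the set of $x\in J$ at which $\widehat H\succ0$ and the verdict changes has $q$-measure at most $C\delta^2\zeta^2$.

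This is trivial if $\zeta>c\lambda$. Otherwise, for small $c$, we have $\|\widehat H-H_m\|\le C(\zeta+|x-m|)\le\lambda/2$ and $\|\Lambda_t-\Lambda\|\le C\delta\zeta$. Hence
$$|\hat\theta-\theta|\le C\delta^2(\zeta+|x-m|)=o(1).$$
By Lemma 3(ii), a change of verdict puts $S_{a,\theta}(x)$ within $C|\hat\theta-\theta|$ of $\alpha/2$ or $1-\alpha/2$. In particular $S_{a,\theta}(x)\in[\alpha/4,1-\alpha/4]$, which forces $|x-m|\le C$ by Lemma 3(i). So $S_{a,\theta}(x)$ is in fact within $C\delta^2\zeta$ of one of the two levels, and uniformity proves the claim.

By (2), (6) and the bound $p\le2\bar Nq$ from (11),
$$\nu(\text{verdict changes})\le C\delta^2\bar N\int\mathbb E[\Xi^{d+2}\zeta^2]\,\psi(h)\,dh\le C\delta^2\bar N.$$
Now apply (8). ∎

### 9.2 Proof of Theorem 2: location

The ellipsoid covers $t^*$ exactly when $V:=|\Lambda_t^{-1/2}\widehat Hh|\le s_0$. Put $\alpha_x=\mathbb P(|(I+xM)^{1/2}Z|>s_0)$.

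**Lemma 1.** *For $x\in J$,*
$$\int_{|h|\le r}\mathbb E\big[\det\nolimits_+(\widehat H)\,\mathbf 1\{V\le s_0\}\big]f(t,y)\,dh=p(x)\{1-\alpha_x+O(\delta^2)\}.$$

**Proof.** Use polar coordinates $\Lambda^{-1/2}H_xh=s\omega$, with $s\ge0$ and $|\omega|=1$. Thus $h=sk$, where $k=H_x^{-1}\Lambda^{1/2}\omega$ has norm $O(\delta)$.

Under $\gamma_x$, the vector $s\omega$ is centered Gaussian with covariance $\Lambda^{-1/2}H_xG_x^{-1}H_x\Lambda^{-1/2}=I+xM$. Hence $\gamma_x(h)\,dh=j(s,\omega)\,ds\,d\omega$, where $j$ is even in $\omega$, and is bounded and Lipschitz in $s$ with uniform constants.

If the indicator were $\mathbf 1\{s\le s_0\}$, the lemma would be (7). So, with $L=\det_+(\widehat H)f(t,y)/\{p(x)\gamma_x(h)\}$, we must show that
$$\int_{|h|\le r}\mathbb E\big[L\,(\mathbf 1\{V\le s_0\}-\mathbf 1\{s\le s_0\})\big]\gamma_x(h)\,dh=O(\delta^2).\tag{15}$$
Let $U(h)=\Lambda_t^{-1/2}H_{t|y}$. Its first two derivatives are $O(\lambda)$, and $U(0)k=\omega$. Therefore
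$$V=s\,|\omega+e(s)|,\qquad e(s)=\{U(sk)-U(0)\}k+\Lambda_t^{-1/2}R_tk,\qquad|e(s)|\le C(|h|+\delta\Xi).$$

*Large $s$.* If $s>2s_0$ and $V\le s_0$, then $|e(s)|>1/2$. For small $r$ this forces $\Xi\ge c\lambda$. By (6), this range contributes $O(\delta^2)$ to (15).

*One ray.* Fix $\omega$ and $\xi$, and let $s\le2s_0$. Then $|h|\le C\delta$, so (5) and Lemma 2 give $L=1+O(\delta\Xi^{d+2})$. By (4) and the inequality $\sqrt{\delta|s-s_0|}\le\delta+|s-s_0|$,
$$|e(s)|\le C\delta\Xi,\qquad|e(s)-e(s_0)|\le C\delta\Xi\,(\delta+|s-s_0|).$$
Define the displaced boundary point $s_1=s_0-s_0\,\omega'e(s_0)$. Both $V-s$ and $s_1-s_0$ are $O(\delta\Xi)$. So the three conditions $V\le s_0$, $s\le s_1$ and $s\le s_0$ agree outside a band $|s-s_0|\le C\delta\Xi$.

For every vector $e$ we have $0\le|\omega+e|-1-\omega'e\le|e|^2/2$. Inside the band, therefore,
$$V-s_0=s-s_1+O(\delta^2\Xi^2),\qquad L\,j(s,\omega)=j(s_0,\omega)+O(\delta\Xi^{d+2}).$$
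The first relation shows that $V\le s_0$ and $s\le s_1$ disagree only on a set of length $O(\delta^2\Xi^2)$. The second lets us freeze the weight across the band. Together they give
$$\int_0^{2s_0}L\,j\,(\mathbf 1\{V\le s_0\}-\mathbf 1\{s\le s_0\})\,ds=j(s_0,\omega)(s_1-s_0)+O(\delta^2\Xi^{d+3}).$$
This also holds if $s_1\notin[0,2s_0]$, since then $\delta\Xi\ge c$ and $|s_1-s_0|\le C\delta^2\Xi^2$.

*Opposite rays.* Let $\dot U(k)$ be the derivative of $U$ at $0$ in the direction $k$. Since $\mathbb ER_t=0$,
$$\mathbb E(s_1-s_0)=-s_0\,\omega'\{U(s_0k)-U(0)\}k=-s_0^2\,\omega'\dot U(k)k+O(\delta^2).$$
The leading term is odd in $\omega$, while $j(s_0,\omega)$ is even. Integrating over $\omega$ proves (15). ∎

Subtract Lemma 1 from (7) with $E=B(0,r)$, and use (12). This gives $\nu(V>s_0)=\int_Jp(x)\{\alpha_x+O(\delta^2)\}\,dx$. By (8), (11) and (13),
$$\mathbb Q(t^*\notin\mathcal C_{\hat t})=\mathbb E_{\mathbb Q}\,\alpha_{\hat x}+O(\delta^2).$$
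The $N(0,\Sigma)$ measure of a fixed ball is a smooth function of $\Sigma\succ0$, and $\|M\|\le C\delta$. At $x=0$, the logarithm of the $N(0,I+xM)$ density has derivative $\frac12(z'Mz-\operatorname{tr}M)$. Taylor's theorem thus gives $\alpha_x=\alpha+\beta x\operatorname{tr}M+O(\delta^2x^2)$ on $J$.

Taking expectations and using (14) proves the expansion in Theorem 2. Its last assertion holds because $\delta^2(1+m^2)\le C\delta(\delta+m)\le C\delta\kappa$. ∎

### 9.3 Proof of Theorem 3

Let $n_0=\mathbb EN_v(\mathcal T_0)$ and $n_1=\sum_{t^*}\mathbb P(N(\mathcal S_{t^*})=1)$. Put $\eta=\delta^2$ for height, and $\eta=\delta\max_{t^*}\kappa_{t^*}\ge c\delta^2$ for location.

Count every discovery in $\mathcal T_0\cup\mathcal G$ as a miss, and bound their expected number by Propositions 1 and 3. In the balls $B(t^*,r)$ use Proposition 2, (8) and Theorem 2. The expected number of misses is then at most
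$$\{\alpha+C(v^{-2}+\eta)\}(n_0+n_1).$$
Since $u>v$ and the regions are disjoint, $\mathbb EN_v(\mathcal T)$ is at least $n_0+n_1$. It is also at least the denominator of $\overline{\mathrm{PCMR}}$. Dividing proves both bounds. ∎

### 9.4 The example for Remark 2

Take $d=2$, $v=\lambda$ and $K(s,t)=\exp\{-\frac12(s-t)'\Lambda(s-t)\}$ with $\Lambda=\operatorname{diag}(1,6)$. Let $\mathcal T$ be two disjoint unit discs. With $h$ measured from the respective centers, let $\mu=v-3\lambda|h|^2$ on the first and $\mu=2v-\lambda|h|^2/2$ on the second. All of GT's assumptions hold, and $\sigma_1=1$.

Let $n_u$ and $n_v$ be the values of $\bar N$ for the first disc at thresholds $u$ and $v$. Since $u-v\asymp\delta$, we have $n_v\to1/2$ and $n_v-n_u\asymp\delta$. For the second disc, $\bar N=1+O(\delta^2)$ at both thresholds.

By (7), shrinking the radius to $\sigma_1\delta\Delta$ loses mass $O(\delta^2)$ in the first disc and mass $\tau=\delta^{1/2+o(1)}$ in the second. With that radius in the benchmark, Proposition 2 and Theorem 2 give
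$$\mathrm{PCMR}_{\rm ht}-\overline{\mathrm{PCMR}}=\alpha\,\frac{n_u+1}{n_v+1}-\alpha\,\frac{n_u+1-\tau}{n_v+1-\tau}+O(\delta^2)=\delta^{3/2+o(1)}.$$
This exceeds GT's remainder, which here is $O(\delta^2\log\lambda)$.

## 10 Technical results

### 10.1 Determinants

**Lemma 2.** *If $H\succeq\ell I$ with $\ell\ge1$, then*
$$\frac{\det_+(H+R_t)}{\det H}=1+\operatorname{tr}(H^{-1}R_t)+O(\ell^{-2}\Xi^{d+2}).$$
*In particular, this ratio is $1+O(\ell^{-1}\Xi^{d+2})$ and has mean $1+O(\ell^{-2})$.*

**Proof.** The ratio is $\det_+(I+B)$, where $B=H^{-1/2}R_tH^{-1/2}$ has norm at most $C\Xi/\ell$. The difference $\det_+(I+B)-1-\operatorname{tr}B$ is $O(\|B\|^2)$ if $\|B\|<1$, and $O(\|B\|^{d+2})$ otherwise. ∎

### 10.2 Truncated Gaussians

**Lemma 3.** *Let $a,\theta\in\mathbb R$, and let $X$ have density $q_{a,\theta}$.*

*(i) $\mathbb EX\ge\max(a,\theta)$, and $\mathbb P(|X-\max(a,\theta)|>s)\le2e^{-s^2/2}$ for $s\ge0$.*

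*(ii) $|\partial_\theta S_{a,\theta}(x)|$ is bounded by an absolute constant.*

*(iii) Suppose that $-\eta\le(\log w)''\le0$ on an interval containing $b$, and that $(\log w)'(b)=\theta$. Then at points $x>a$ of that interval,*
$$w(x)\phi(x)=w(b)\,e^{\theta^2/2-\theta b}\,\Psi(a-\theta)\;q_{a,\theta}(x)\,\{1+O(\eta(x-b)^2)\}.$$

**Proof.** (i) We have $X>a$, and truncation from below raises the mean. For $z,s\ge0$, integrating $\phi(z+s)\le e^{-s^2/2}\phi(z)$ gives $\Psi(z+s)\le e^{-s^2/2}\Psi(z)$. This is the tail bound when $a\ge\theta$. When $a<\theta$, the probability is at most $2\Psi(s)/\Psi(0)\le2e^{-s^2/2}$.

(ii) The derivative equals $\operatorname{Cov}(X,\mathbf 1\{X>x\})$, and $\operatorname{Var}X$ is bounded by (i).

(iii) By Taylor's theorem, $w(x)=w(b)e^{\theta(x-b)}e^{-z}$ with $0\le z\le\eta(x-b)^2/2$. Use $0\le1-e^{-z}\le z$ and complete the square. ∎
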